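\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\kMedian}{\textsc{$k$-median}}
\newcommand{\kMeans}{\textsc{$k$-means}}

\title{Exact Exponential Algorithms for Clustering without Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fomin, Golovach, Inamdar, Purohit and Saurabh proved that \kMedian{} and \kMeans{} on $n$ points can be solved exactly in time $(1.89)^n n^{\Oh(1)}$, for every $k$. Their algorithm guesses the centers of the clusters with three or more points, and finds the other clusters by a reduction to minimum-weight perfect matching in a non-bipartite graph. We show that matching is unnecessary: after the guess, a greedy rule finds the missing centers one at a time. The rule is justified by a single swap of one cluster for another. This gives a short proof of the same theorem that constructs no auxiliary graph and calls no other algorithm.
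\end{abstract}

\section{Introduction}\label{sec:intro}

Two of the basic problems of center-based clustering are \kMedian{} and \kMeans. We consider their discrete versions, in which the centers are chosen among the input points.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\kMedian\par\smallskip
\begin{tabular}{@{}p{0.09\linewidth}p{0.86\linewidth}@{}}
\emph{Input:} & A metric $d$ on a set $X$ of $n$ points, and an integer $k$ with $1\le k\le n$.\\[2pt]
\emph{Task:} & Choose distinct \emph{centers} $c_1,\dots,c_k\in X$ and a partition of $X$ into \emph{clusters} $X_1,\dots,X_k$ that minimize the \emph{cost} $\sum_{i=1}^k\sum_{x\in X_i}d(c_i,x)$.
\end{tabular}
\end{minipage}}
\end{center}
Replacing $d(c_i,x)$ by $d(c_i,x)^2$ gives \kMeans.

Both problems can be solved by trying all $\binom nk$ sets of centers, which takes about $2^n$ steps when $k$ is close to $n/2$. Fomin, Golovach, Inamdar, Purohit and Saurabh~\cite{FGIPS} were the first to obtain a base smaller than $2$. The purpose of this note is to give a simpler proof of their main result.

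\begin{theorem}[{\cite[Theorem 1]{FGIPS}}]\label{thm:main}
For every $k$, both \kMedian{} and \kMeans{} on $n$ points can be solved exactly by a deterministic algorithm in time $(1.89)^n n^{\Oh(1)}$.
\end{theorem}

The proof in~\cite{FGIPS} has two steps. The first is to guess the centers of the clusters with at least three points; there are at most $n/3$ of them. The second is to find the clusters with one or two points. For this, one guesses how many there are of each size, and builds a graph from the remaining points, copies of the guessed centers, and two kinds of dummy vertices. One then shows that the graph has a perfect matching, translates between perfect matchings and clusterings in both directions, and runs the weighted blossom algorithm of Edmonds~\cite{Edmonds}.

The same two steps, with unweighted matching, were used earlier by Cygan, Pilipczuk and Wojtaszczyk~\cite{CPW} to solve \textsc{Capacitated Dominating Set} in time $\Oh(1.89^n)$. They in turn point to a matching-based algorithm of Randerath and Schiermeyer~\cite{RS} for \textsc{Dominating Set}. More recently, the newly announced subexponential algorithms for satisfiability have been followed by subexponential algorithms for related covering problems~\cite{KKN,KPSXZ}, using much heavier tools. For discrete clustering, Theorem~\ref{thm:main} is still the bound quoted in recent work~\cite{BBFMX}, and we know of no earlier proof of it other than that of~\cite{FGIPS}.

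We keep the first step and replace the second. The idea is that we do not need to find the small clusters. Either point of a two-point cluster can be its center, so it is enough to find \emph{one point} that lies in a small cluster of some optimal solution. That is easy. Consider the set of one or two points that would save the most by becoming a new cluster, and let $u$ be a point of it. If $u$ is in no small cluster, then this set meets at most one small cluster, and can be swapped in at no loss. So we may always make $u$ a center, and repeat.

The swap is the folklore argument that an endpoint of a heaviest edge is covered by some maximum-weight matching. Adding centers greedily is also a classical heuristic~\cite{CFN}. What we contribute is the observation that, when the savings are counted over at most two points, the swap makes the greedy completion \emph{exact}. This removes both the reduction and the blossom algorithm, on which even a streamlined reduction to weighted matching would still depend.

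\section{Preliminaries}\label{sec:prelim}

We use only that $d(x,y)=d(y,x)\ge 0$ and $d(x,x)=0$ for all $x,y\in X$. Squared distances have these properties too, so it suffices to treat \kMedian. Running times count arithmetic operations and comparisons. For distances written in binary, the bit complexity is larger by a factor polynomial in their length.

Moving each center into its own cluster does not increase the cost, so we only consider clusterings with $c_i\in X_i$ for all $i$. For a nonempty set $S$ of centers, let $d(x,S)=\min_{c\in S}d(c,x)$. To \emph{attach} a point $x$ to $S$ is to put it in the cluster of a nearest center in $S$, where it pays $d(x,S)$. If $x\in S$, this center is taken to be $x$ itself.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The algorithm grows a nonempty set $S$ of centers. A \emph{candidate} is a set of one or two points of $X\setminus S$, and its \emph{gain} is
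\[
\gain_S(\{u\})=d(u,S),\qquad
\gain_S(\{u,v\})=d(u,S)+d(v,S)-d(u,v)\quad(u\ne v).
\]
Thus $\gain_S(A)$ is the cost of attaching the points of $A$ to $S$, minus the cost of $A$ as a cluster of its own. The latter does not depend on which point of $A$ is the center.

\medskip\noindent\textbf{Algorithm.}
Let $t=\min\{k,\lceil n/3\rceil\}$. For every set $S\subseteq X$ of size $t$, do the following.
\begin{enumerate}
\item While $|S|<k$, find a candidate $A$ maximizing $\gain_S(A)$, and add \emph{one} point of $A$ to $S$.
\item Attach every point of $X$ to $S$.
\end{enumerate}
Output the cheapest of the resulting clusterings. Ties are broken arbitrarily, and the point of $A$ is chosen arbitrarily.

\medskip\noindent\textbf{Running time.}
There are $\Oh(n^2)$ candidates in each round, so each initial set takes $\Oh(n^3)$ operations. The binomial theorem gives $\binom nt 2^{-t}\le(1+\frac12)^n$. Since $t\le n/3+1$ and $27/4<1.89^3$, the number of initial sets is
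\[
\binom nt\le 2^{n/3+1}\Bigl(\frac32\Bigr)^n=2\Bigl(\frac{27}{4}\Bigr)^{n/3}<2\cdot(1.89)^n .
\]
Hence the algorithm takes $\Oh((1.89)^n n^3)$ operations. It uses polynomial space.

\medskip\noindent\textbf{Correctness.}
Call a nonempty set $S\subseteq X$ \emph{good} if there is an optimal clustering in which every point of $S$ is a center, and every cluster with its center outside $S$ has at most two points. Call such a clustering a \emph{witness} for $S$, and call its clusters with centers outside $S$ \emph{free}. Each point of $S$ lies in its own cluster, so every free cluster is a candidate.

\begin{lemma}\label{lem:start}
Some set of size $t$ is good.
\end{lemma}

\begin{proof}
Take the centers of the $t$ largest clusters of an optimal clustering. If some other cluster had three or more points, then $t<k$, so $t=\lceil n/3\rceil$. The $t+1$ largest clusters would then contain at least $3(t+1)>n$ points, which is impossible.
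\end{proof}

Next we show that the greedy step keeps a good set good.

\begin{lemma}\label{lem:step}
Let $S$ be good with $|S|<k$, let $A$ be a candidate of maximum gain, and let $u\in A$. Then $S\cup\{u\}$ is good.
\end{lemma}

\begin{proof}
Take a witness for $S$. It has $k-|S|\ge1$ free clusters. The points outside the free clusters are served by centers in $S$, so we may assume that they are attached to $S$.

Suppose that $u$ lies in no free cluster. As $A$ has at most one other point, it meets at most one free cluster. Let $B$ be that cluster, or any free cluster if $A$ meets none. Dissolve $B$ and attach its points to $S$; this adds $\gain_S(B)$ to the cost. Now all points of $A$ are attached to $S$. Take them out and make $A$ a new cluster; this subtracts $\gain_S(A)\ge\gain_S(B)$ from the cost. There are again $k$ clusters and the cost has not increased, so we have a witness for $S$ in which $A$ is a free cluster.

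In either case, then, $S$ has a witness in which $u$ lies in a free cluster. This cluster has at most two points, so making $u$ its center does not change the cost. The result is a witness for $S\cup\{u\}$.
\end{proof}

By Lemma~\ref{lem:start}, one of the initial sets tried by the algorithm is good. By Lemma~\ref{lem:step}, step~1 extends it to a good set $S$ of size $k$. Such a set is the set of all centers of an optimal clustering, and attaching every point to $S$ in step~2 costs no more than that clustering does. Every other initial set also yields a clustering with $k$ centers, so the output is optimal. This proves Theorem~\ref{thm:main}.\qed

\begin{remark}
It is essential to commit to a point of $A$ and not to the cluster $A$. Take the shortest-path metric of a cycle $s,a,u,v,b$ whose edges $sa,au,uv,vb,bs$ have lengths $2,1,1,1,2$, and let $k=3$. The clustering $\{s\},\{a,u\},\{v,b\}$ has the optimal cost $2$, so $S=\{s\}$ is good. The unique candidate of maximum gain is $\{u,v\}$, and every clustering that has it as a cluster costs at least $3$. Nevertheless, $\{s,u\}$ and $\{s,v\}$ are both good.
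\end{remark}

\begin{remark}
The triangle inequality was not used. The proof therefore applies to all symmetric nonnegative costs with $d(x,x)=0$, and in particular to the $z$-th powers of distances for any $z>0$. It does use symmetry, to move the center of a two-point cluster. So it does not give the extension of Theorem~\ref{thm:main} to asymmetric distances that is mentioned in~\cite[Remark~4]{FGIPS}.
\end{remark}

\end{document}
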